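# The Computational Complexity of Cooperative Behavior in Memoryless Multi-agent Q-learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Whether two memoryless Q-learning agents with Boltzmann exploration and learning rate 1 cooperate in a prisoner's dilemma is decided by one linear inequality in the payoffs. This paper asks what becomes of that criterion if the agents are given additional actions, all strictly dominated by defection. It is shown that the agents' Q values can then carry out any polynomial-space computation. For every prisoner's dilemma in which the agents would otherwise defect, it is PSPACE-complete to decide whether the additional actions make them cooperate. Under ε-greedy exploration, mutual defection remains the only possible pure limit. The hardness result persists at inverse-polynomial temperatures and under small perturbations of the payoffs and the learning rate.**

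## I. Introduction

Q-learning [1] is often studied in games under the assumption that the agents have no memory. Each agent keeps one Q value per action and never observes its opponent. Waltman and Kaymak [2] showed that such agents may nevertheless cooperate in the prisoner's dilemma of Table I. With learning rate 1 and Boltzmann exploration at a vanishing temperature, they converge to mutual cooperation if $w-v>2(v-u)$, and to mutual defection if

$$w-v<2(v-u). \tag{1}$$

TABLE I. A prisoner's dilemma, with $u<v<w<z$

| | $C$ | $D$ |
|---|---|---|
| $C$ | $w,w$ | $u,z$ |
| $D$ | $z,u$ | $v,v$ |

It is noted in passing in [2] that memoryless agents do remember their Q values. In this paper we ask how much they can do with that memory. We keep the strategic situation trivial: we add actions to the dilemma, but require that $D$ strictly dominates every other action. Is there still a criterion like (1)?

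Unless P = PSPACE, no such criterion can be checked in polynomial time. The reason is that an agent's Q values put its actions in some order. When the agent is repeatedly disappointed, it executes its actions in that order, and the payoffs write a function of the order into the opponent's Q values. The two agents can pass data back and forth in this way, evaluating one layer of logic gates on each pass. We construct games in which the result of such a computation decides between cooperation and defection. This holds for all initial Q values, and the added actions have frequency zero in the limit.

The closest earlier analyses concern special games. Dolgopolov [3] treats the two-action dilemma for arbitrary learning rates. Xu and Zhao [4] prove convergence to equilibrium under ε-greedy exploration in Bertrand-style games with many actions. They leave Boltzmann exploration with more than two actions aside because of its difficulty, and our result identifies an obstacle to any general treatment. Kim and Wong [5] showed that dominated strategies can change which equilibrium is selected in an evolutionary model.

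On the computational side, stochastically stable states can be found efficiently when the Markov chain is given explicitly [6], [7]. The same is true of the limit behavior of better-response dynamics when the game is given by its payoff tables [8], although sink equilibria are PSPACE-complete in succinctly described games with many players [9]. PSPACE-completeness is also known for path-following methods of equilibrium selection [10]. Replicator dynamics can simulate Turing machines from chosen initial conditions [11], and a general link between noisy systems and space-bounded computation is discussed in [12]. To our knowledge, no hardness result was known for the stationary behavior of Q-learning in an explicitly given two-agent game, with or without dominant actions.

Section II recalls the learning algorithm. Section III contains the main results, Section IV examines their robustness, and Section V discusses their consequences and limitations.

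## II. Q-learning

Agent $i\in\{1,2\}$ has a finite action set $A_i$. It receives payoff $U_i(x,y)$ when it executes $x$ and its opponent executes $y$. It stores a *value* $Q_i(x)$ for every $x\in A_i$, and we call $Q=(Q_1,Q_2)$ the *table*. In each period the agents choose independently, and each updates only the action it executed:

$$Q_i(x)\leftarrow(1-\alpha)Q_i(x)+\alpha U_i(x,y). \tag{2}$$

An action is *greedy* if its value equals $M_i=\max_x Q_i(x)$.

Under the Boltzmann strategy with temperature $T$, action $x$ is chosen with probability proportional to $\eta^{-Q_i(x)}$, where $\eta=\exp(-1/T)$. Under the ε-greedy strategy, the agent chooses uniformly among all actions with probability $\epsilon$, and uniformly among its greedy actions otherwise.

## III. Theoretical Analysis of the Complexity of Cooperation

We work under the three assumptions of [2].

*Assumption 1:* Both agents use the single-state update (2).

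*Assumption 2:* The learning rate is $\alpha=1$.

*Assumption 3:* The parameter $T$ or $\epsilon$ tends to 0 after the number of periods has tended to infinity.

Once every action has been executed, the table lies in the finite set $\Omega$ on which each $Q_i(x)$ is one of the payoffs $U_i(x,y)$. A fixed sequence of action profiles that uses every action leads from all tables to one and the same table. Hence the Markov chain on $\Omega$ has a unique stationary distribution $\pi$ and converges to it from every start. Let $\mu(a)$ be the stationary probability that profile $a$ is executed.

*Definition 1:* The agents *converge* to profile $a$ if $\mu(a)\to1$ as $T\to0$ or $\epsilon\to0$, respectively.

*Definition 2:* A *dominated extension* of a prisoner's dilemma is a finite two-agent game with rational payoffs that contains Table I, and in which $D$ strictly dominates every other action of each agent. It is given by its two payoff matrices.

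We need some notation for the Boltzmann strategy. Let $H=|A_1||A_2|$. The *cost* of profile $a$ at table $Q$ is

$$c(Q,a)=M_1-Q_1(a_1)+M_2-Q_2(a_2).$$

The profile is executed with probability $\eta^{c(Q,a)}/Z(Q)$, where $1\le Z(Q)\le H$. A profile is a *move* if executing it changes the table. Let $d(Q)$ be the least cost of a move, and call $c(Q,a)-d(Q)$ the *excess* of move $a$. Two facts follow:

- The expected number of periods until the next move is within a factor $H$ of $\eta^{-d(Q)}$.
- A given move of excess $\rho$ is the next move with probability between $\eta^\rho/H$ and $\eta^\rho$.

*Theorem 1:* Fix any prisoner's dilemma with rational payoffs satisfying (1). Let Assumptions 1–3 hold and let both agents use the Boltzmann strategy. It is PSPACE-complete to decide whether the agents converge to $(C,C)$ in a given dominated extension. The problem remains PSPACE-hard if they are promised to converge either to $(C,C)$ or to $(D,D)$.

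*Proof:* Step 1 proves membership. Steps 2 and 3 give the reduction, and Steps 4–6 analyze it.

**Step 1: Membership in PSPACE.** Scale the payoffs to integers. A tree rooted at $Q$ assigns a move to every other table in $\Omega$, in such a way that following the moves always leads to $Q$. The Markov chain tree theorem [13] states that $\pi(Q)$ is proportional to the sum, over these trees, of the product of the probabilities of their moves.

Let $V(Q)$ be the least total cost of such a tree, or $\infty$ if there is none. Then $\pi(Q)$ stays bounded away from 0 if $Q$ minimizes $V$, and tends to 0 otherwise. So the agents converge to $a$ exactly when $a$ is the only greedy profile at every minimizer of $V$.

Choose an integer $J$, at most exponential in the input length, with $2^J>H^{|\Omega|}$. Then $V(Q)$ can be read off from the position of the lowest nonzero bit of $\sum_{\text{trees}}2^{J\cdot\text{cost}}$. By the directed matrix-tree theorem, this sum is a minor of the Laplacian with weights $2^{Jc(Q',a)}$. That matrix has exponentially many bits, each computable in polynomial space. Integer determinants can be computed in space polylogarithmic in the length of their input [14], [15]. The test therefore needs only polynomial space.

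**Step 2: A hard problem.** A *network* is a directed multigraph on gates $1,\dots,n$ with edges $1,\dots,2n$. Edges $2k-1$ and $2k$ leave gate $k$, and two edges, called $k^+$ and $k^-$, enter it. Each gate either computes the NAND of its two inputs or copies the input on $k^+$. Updating all gates simultaneously defines a map $F$ on $\{0,1\}^n$.

Given a starting vector $\beta^0$, the network *rejects* if bit $n$ of $F^t(\beta^0)$ is 0 for all $t$. It *accepts* if that bit is 1 for all large $t$, and hence for all $t\ge2^n$.

Distinguishing these cases is PSPACE-hard, by the following standard construction. Take a polynomial-space machine with a flag that becomes 1 upon acceptance and stays 1. Its successor map is computed by a NAND circuit of polynomial size. Insert copy gates so that all fan-outs are at most 2 and all input-output paths have the same length $\ell$.

Identify each output with the corresponding input, and initialize the gates by evaluating the circuit on the initial configuration, which the identified gates hold at time 0. At time $t$ these gates then hold configuration number $\lceil t/\ell\rceil$. Add ignored edges into the copy gates until all degrees equal 2, which is possible because total in-degree equals total out-degree. Finally, let gate $n$ be the flag.

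**Step 3: The game.** For edges $e=1,\dots,2n$ put

$$m=20n+10,\qquad f_e=m+5(2n+1-e),\qquad L=2f_1,\qquad K=2L^2.$$

A common positive affine transformation of all payoffs only rescales $T$. By (1), a transformation with slope of order $n^2$ achieves

$$u=5,\qquad w-v\ge10K,\qquad 3v-w\ge10K. \tag{3}$$

We build the game on this scale, and the reduction transforms it back at the end. Define $\kappa$ by

$$v+2\kappa=w-m-1. \tag{4}$$

It follows from (3) that $v\ge10K$ and $4K+1\le\kappa\le v$.

For each $r\in\mathbb Z/4\mathbb Z$ we introduce a *control* action $h_r$ and a *group* of $2n$ *wire* actions $(r,e)$. Those with even $r$ belong to agent 1 and those with odd $r$ to agent 2. Each agent also has the action $D$ and an action $X$. The role of $C$ is played by the wire $(2,n^-)$ for agent 1 and by the wire $(3,2n)$ for agent 2.

For an edge $e$ entering gate $k$ and a bit $s$, let

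$$\theta(e,s)=20(n-k)+10+5j.$$

For a NAND gate, $j=3-2s$ if $e=k^+$ and $j=2s$ if $e=k^-$. For a copy gate, $j=2s$ if $e=k^+$ and $j=1$ if $e=k^-$. These numbers are multiples of 5 in $[10,m-5]$. Different edges always get different numbers, and those of gate $k$ exceed those of gate $k+1$. Moreover,

$$\theta(k^+,s)>\theta(k^-,s')\iff\text{gate $k$ outputs 1 on inputs }(s,s'). \tag{5}$$

Group $r$ *encodes* $\beta\in\{0,1\}^n$ if each wire $(r,e)$ has a value of the form $\theta(e,s_e)$, and $(r,k^+)$ has a higher value than $(r,k^-)$ exactly when $\beta_k=1$. Every $\beta$ can be encoded. A table is *ready for* $(r,\beta)$ if:

- $h_r$ has value $L$ and the other controls have value 1;
- group $r$ encodes $\beta$, each wire $(r+1,e)$ has value $f_e$, and all other wires have value 5;
- for both agents, $D$ has value 0 and $X$ has value $-\kappa$.

Fix a table $Q^0$ that is ready for $(0,\beta^0)$. Let $s(e,e')=1$ if $(e,e')$ equals $(2k-1,k^+)$ or $(2k,k^-)$ for some $k$, and let $s(e,e')=0$ otherwise. The payoffs are given in Table II.

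TABLE II. Payoff to the agent executing the row action. The only exception is that $(C,C)$ pays $w$ to both agents.

| | $D$ | $X$ | $h_{r-1}$ | $h_{r+1}$ | $(r-1,e')$ | $(r+1,e')$ |
|---|---|---|---|---|---|---|
| $D$ | $v$ | $0$ | $z$ | $z$ | $z$ | $z$ |
| $X$ | $-\kappa$ | $-\kappa$ | $-\kappa$ | $-\kappa$ | $-\kappa$ | $-\kappa$ |
| $h_r$ | $Q^0(h_r)$ | $-1$ | $m$ | $1$ | $L$ | $L$ |
| $(r,e)$ | $Q^0(r,e)$ | $-1$ | $f_e$ | $5$ | $\theta(e,s(e,e'))$ | $5$ |

Since $z>w>v>L$, the action $D$ is strictly dominant. Both actions $C$ have value $5=u$ in $Q^0$, so the game contains Table I. It is thus a dominated extension, and it can be computed in polynomial time.

From now on, $O(\cdot)$ and $\Theta(\cdot)$ hide factors between $2^{-p(n)}$ and $2^{p(n)}$, and estimates are asserted for $\eta\le2^{-p(n)}$, for suitable polynomials $p$. Let $a^*=(C,C)$ if the network accepts and $a^*=(D,D)$ if it rejects. We will prove that

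$$\mu(a^*)=1-O(\eta). \tag{6}$$

**Step 4: The computation.** A *run* is the process started at $Q^0$, up to and including the first period in which some agent executes $D$ or $X$. A table is *locked* if both actions $C$ have value $w$ and both actions $D$ have value 0. We establish three claims.

(a) A run ends with an execution of $X$ with probability $O(\eta^\kappa)$. Its expected number of unlocked periods is $O(\eta^{-L})$.

(b) If the network accepts, the expected number of locked periods in a run is at least $\eta^{m-w}/(2H)$.

(c) If the network rejects, this expected number is $O(\eta^{m-w+2})$.

During a run, agent $i$ chooses $x$ with $\eta^{-Q_i(x)}$ times the probability of choosing $D$, and it executes $D$ at most once. Summing over periods gives, from any table that can occur in a run,

$$\mathrm E[\text{remaining executions of actions of current value}\le q]\le2H\eta^{-q}. \tag{7}$$

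Taking $q=-\kappa$ proves the first part of (a). In an unlocked period some agent has only values at most $L$, so taking $q=L$ proves the second part.

We now describe the *regular* moves that follow a table ready for $(r,\beta)$. Call the owner of $h_r$ the sender and the other agent the receiver.

1. *The ready table.* A profile without $h_r$ costs at least $L-m+5\ge f_1+5$. Executing $h_r$ against a wire changes nothing. Executing it against $h_{r-1}$ or $h_{r+1}$ costs $f_1-1$, so these two moves have excess 0. Executing it against $D$ has excess 1 and ends the run. These three moves are regular.

2. *After $h_{r-1}$.* Only $h_r$ has changed, to value $m$. It is still greedy. The greedy profile is the regular move, and it restores the ready table.

3. *After $h_{r+1}$.* Now $h_r$ has value 1 and $h_{r+1}$ has value $m$. The next $2n$ regular moves are the greedy profiles. In the $e$th, the receiver executes $(r+1,e)$, whose value drops below $m$. The sender executes the wire that was $e$th highest in group $r$, whose value drops to 5.

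   In moves $2k-1$ and $2k$ the sender therefore uses edges $k^+$ and $k^-$, in this order if $\beta_k=1$ and in the opposite order otherwise. So $s(e,e')=\beta_k$ for both edges $e$ leaving gate $k$. By (5), group $r+1$ ends up encoding $F(\beta)$.

4. *After these $2n$ moves.* The receiver's greedy action is $h_{r+1}$, and all of the sender's wires are greedy, with value 5. Each greedy profile is a regular move and raises $h_{r+1}$ to $L$. Thereafter the regular moves are $h_{r+1}$ against a wire $(r+2,e)$ that still has value 5, which raises that wire to $f_e$. When none is left, the table is ready for $(r+1,F(\beta))$.

There is one exception. If $r=2$ and $\beta_n=1$, the last move in item 3 is $(C,C)$. It produces a locked table in which all other values are at most $m$. No other regular move is $(C,C)$.

The regular moves in items 2–4 have excess 0, and consecutive ready tables are at most $4n+2$ moves apart. In all four items, every irregular move has excess at least 4. In item 1 this follows from the costs stated there. In items 2 and 3 each greedy action leads by at least 5. In item 4 the cheapest irregular move uses a control of value 1 in place of a wire of value 5.

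Suppose that the network accepts. Moves of excess 0 reach the locked table within $2^n+4$ passes through item 3. At a ready table, the detour of item 2 is taken with probability at most $1/2$. So the expected number of moves until the lock, or until the first move of positive excess, is at most a constant times $n2^n$. Each move has positive excess with probability at most $H\eta$. For small $\eta$ the lock is therefore reached with probability at least $1/2$. There $d(Q)\ge w-m$, which proves (b).

For (c) we must control what happens after an irregular move. We claim that from any table that can occur in a run,

$$\mathrm E[\text{remaining locked periods}]=O(\eta^{m-w-1}). \tag{8}$$

Throughout a run the controls have values in $\{1,m,L\}$. At least one has value $m$ or $L$, because a control receives 1 only against a control that receives $m$.

By (7), controls of value 1 are executed $O(\eta^{-1})$ times in expectation. Only such an execution can increase the number of controls with value above 1. A meeting of two controls either involves such an execution or reduces that number. Hence the expected number of meetings of two controls is $O(\eta^{-1})$. A control is assigned the value $m$ only in such a meeting, so controls of value $m$ are also executed $O(\eta^{-1})$ times in expectation.

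Whenever a control meets the opponent's $C$, that $C$ receives a value at most $f_1$. Its next execution, if there is one, is counted in (7) with $q=f_1$. Hence there are $O(\eta^{-f_1})$ such meetings in expectation.

At a locked table, a control of value $q$ is executed against the opponent's $C$ with probability at least $\eta^{w-q}/H$. The expected number of locked periods is therefore $O(\eta^{-1}\eta^{m-w})$ for those with a control at $m$, and $O(\eta^{-f_1}\eta^{L-w})$ for those with a control at $L$. Since $L-f_1\ge m$, this proves (8).

Now suppose that the network rejects. Regular moves never lock the table. At each ready table, the next move ends the run with probability at least $\eta/H$. So the expected number of moves until the run ends or an irregular move occurs is $O(\eta^{-1})$. An irregular move thus occurs with probability $O(\eta^{-1}\eta^4)=O(\eta^3)$. Together with (8), this proves (c).

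**Step 5: The return to defection.** In $\Omega$, the action $D$ has value $0$, $v$ or $z$, and $X$ has value $-\kappa$. All other values lie in $[-1,L]$, except that $C$ may have value $w$. Call an agent *awake* if its $D$ has value $v$ or $z$. An agent stops being awake only by executing $D$ against $X$.

Let $B$ be the set of tables at which both agents are awake and every action other than $D$ has its value in $Q^0$. Let $t_j$ be the largest expected time to reach $B$ from a table with at least $j$ agents awake. We show that

$$t_0=O(\eta^{-v-2\kappa-2K}),\qquad t_1=O(\eta^{-v-\kappa-4K}),\qquad t_2=O(\eta^{-2v+4K}). \tag{9}$$

First we construct a path of moves from any table to $B$. Let an agent propose $C$ if its $C$ is greedy with value $w$, and $D$ otherwise. The proposed profile costs at most $2L$. Execute it, with two exceptions:

- If it is $(C,C)$, let an agent with the larger value of $D$ execute $D$ instead. This move has excess at most $L$, because $d(Q)\ge w-\max\{L,Q_1(D),Q_2(D)\}$.
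- If it is $(D,D)$ and both values of $D$ already equal $v$, stop.

Every move involving $C$ removes a value $w$, and no two moves $(D,D)$ are consecutive. So we stop within five moves, and then no action has value $w$.

Next, for each of the at most $8n+4$ controls and wires whose value differs from that in $Q^0$, execute it against $D$ and then execute $(D,D)$. The first move has excess at most $(v+1)-(v-L)$, and the second has excess 0.

The whole path has at most $16n+13$ moves, and its total excess is at most $10L+(8n+4)(L+1)\le K$. By repeated trials, the expected number of moves before $B$ is reached is $O(\eta^{-K})$.

Second, we bound $d(Q)$ for $Q\notin B$. If the smaller of $M_1,M_2$ is below $v$, the corresponding agent's $D$ against a greedy action is a move of cost $\min_iM_i\le L$. Otherwise there are three possibilities:

- The greedy profile is a move, and $d(Q)=0$.
- It is $(D,D)$ with both values $v$. Some control or wire differs from $Q^0$, so $d(Q)\le v+1$.
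- It is $(C,C)$ with both values $w$, and $d(Q)\le w-\max_iQ_i(D)$.

In all cases $d(Q)\le w$ and $d(Q)\le\min_iM_i+1$. If some agent is awake, then also $d(Q)\le g$, where $g=\max\{v+1,w-v\}$.

The first of these bounds gives $t_0=O(\eta^{-K-w})$. By the second, every move involving $X$ outside $B$ has excess at least $\kappa-1$. Such a move therefore occurs before $B$ is reached with probability $O(\eta^{\kappa-1-K})$. It reduces the number of awake agents by at most one, so

$$t_j=O(\eta^{-K-g})+O(\eta^{\kappa-1-K})\,t_{j-1},\qquad j=1,2.$$

By (3) and (4), $g\le v+\kappa+K$ and $g\le2v-10K+1$. Substituting these bounds and $v\ge 10K$ yields (9).

**Step 6: The stationary distribution.** Start the chain from $\pi$ conditioned on $B$, and follow it until it is in $B$ again. By the cycle formula for stationary distributions, $\pi(E)/\pi(B)$ is the expected number of periods that this excursion spends in $E$, for any set $E$ disjoint from $B$.

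The chain can leave $B$ in two ways. The first is a period in which neither agent executes $D$. This has probability $O(\eta^{2v-2L})$ and leaves both agents awake. The second is an execution of $X$ against $D$, which has probability $\Theta(\eta^{v+\kappa})$. For the lower bound, note that every table in $B$ passes with probability at least $1/2$ to the table in $B$ with both values of $D$ equal to $v$. That table therefore carries at least half of $\pi(B)$.

After $X$ against $D$, exactly one agent is awake, and the other has its values from $Q^0$. A *waiting stage* follows. It ends when the awake agent fails to execute $D$, or when the other agent executes $D$ or $X$. Until then the other agent's values do not change. In each period it executes $D$ with a fixed probability of at least $\eta^L/H$, and $X$ with $\eta^\kappa$ times that probability.

The stage thus lasts $O(\eta^{-L})$ periods in expectation. The awake agent deviates during it with probability $O(\eta^{v-2L})$, and in that case stays awake. Otherwise the stage ends in $B$ or at $Q^0$, with probabilities in the ratio $1:\eta^\kappa$. Consequently, the excursion starts a run in this way with probability

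$$\Theta(\eta^{v+2\kappa})=\Theta(\eta^{w-m-1}). \tag{10}$$

Let $\Lambda$ be the expected number of locked periods of this run per excursion. All other periods outside $B$ are accounted for in Table III, where we use claim (a).

TABLE III. The remaining parts of an excursion

| Part | Probability | Bound on expected length |
|---|---|---|
| After leaving $B$ without $D$ | $O(\eta^{2v-2L})$ | $t_2$ |
| Waiting stage | $O(\eta^{v+\kappa})$ | $O(\eta^{-L})$ |
| After a deviation in that stage | $O(\eta^{2v+\kappa-2L})$ | $t_1$ |
| Unlocked periods of the run | $O(\eta^{v+2\kappa})$ | $O(\eta^{-L})$ |
| After a run ending without $X$ | $O(\eta^{v+2\kappa})$ | $t_1$ |
| After a run ending with $X$ | $O(\eta^{v+3\kappa})$ | $t_0$ |

By (9), $v\ge10K$ and $\kappa\ge4K+1$, the product in every row is $O(\eta)$. Hence

$$\pi(\Omega\setminus B)=\pi(B)\,(\Lambda+O(\eta)).$$

If the network rejects, (c) and (10) give $\Lambda=O(\eta)$, so $\pi(B)=1-O(\eta)$. If it accepts, (b) and (10) give $1/\Lambda=O(\eta)$, so the locked tables have probability $1-O(\eta)$. With probability $1-O(\eta)$, the agents execute $(D,D)$ at a table in $B$ and $(C,C)$ at a locked table. This proves (6), and with it Theorem 1. ■

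The ε-greedy strategy behaves differently. Call $x$ a *maximin action* of agent $i$ if it maximizes $\min_yU_i(x,y)$. The next proof rests on the fact that greedy play can only lower an agent's non-greedy values. This idea underlies the single-agent maximin theorem of Sarin and Vahid [16], and a related erosion of values is used in [4].

*Theorem 2:* Let Assumptions 1–3 hold and let both agents use the ε-greedy strategy in any finite game. If they converge to $(a_1,a_2)$, then each $a_i$ is a maximin action. In particular, in a dominated extension they cannot converge to any profile other than $(D,D)$.

*Proof:* Let $\pi_0$ be a limit point of the stationary distributions $\pi_\epsilon$. It is stationary for the chain with $\epsilon=0$. At every table in its support, $(a_1,a_2)$ is the only greedy profile.

Let $\sigma(Q)=\sum_yQ_2(y)-M_2$. A period in which agent 2 acts greedily never increases $\sigma$. It strictly decreases $\sigma$ if the payoff is below the agent's second-highest value. Choose $Q$ in the support of $\pi_0$ with minimal $\sigma$, and suppose that for some $x\in A_1$

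$$U_2(a_2,x)<\max_{y\ne a_2}Q_2(y). \tag{11}$$

Executing $(x,a_2)$ and then suitable greedy profiles leads, in some number $k$ of periods, into a closed class $\mathcal C$ of the chain with $\epsilon=0$. On $\mathcal C$ we have $\sigma<\sigma(Q)$. For small $\epsilon$ this path has probability at least $b\epsilon$, with $b>0$ fixed.

In stationarity, entering and leaving $\mathcal C$ are equally likely, and leaving requires exploration. Therefore

$$b\epsilon\,\pi_\epsilon(Q)\le2k\epsilon\,\pi_\epsilon(\mathcal C).$$

It follows that $\pi_0(\mathcal C)>0$, contrary to the choice of $Q$. So (11) fails for every $x$. Since $Q_2(y)\ge\min_xU_2(y,x)$ for all $y$, the action $a_2$ is maximin. The same argument applies to agent 1. Finally, a strictly dominant action is the unique maximin action. ■

## IV. Robustness Results

The construction in Section III uses exact equalities between payoffs, and Theorem 1 refers to a limit. We now show that the hardness depends on neither. Let $G$ be the game of Table II and let $a^*$ be as in (6).

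We first relax Assumption 3. The factor hidden in (6) is at most $2^{p(n)}$, while $\eta=\exp(-1/T)$. Hence there is a polynomial $p'$ such that $\mu(a^*)\ge0.99$ for every $T\le1/p'(n)$. It is therefore PSPACE-hard to distinguish 99% mutual cooperation from 99% mutual defection at a given inverse-polynomial temperature.

We next relax Assumption 2 and perturb the payoffs. Put $\nu=(4n+4)^{8n+8}$ and $\delta=1/(16\nu)$.

*Theorem 3:* Change each payoff of $G$ by at most $\delta/2$. Let the new payoffs and the initial values lie in an interval of length $R$, and let $\alpha\in(0,1]$ satisfy $(1-\alpha)R\le\delta/2$. Under the Boltzmann strategy, the expected fraction of the first $t$ periods in which $a^*$ is not executed has limit superior $O(\eta^{1/2})$ as $t\to\infty$.

*Proof:* Label each action with the opposing action against which it was last executed. There are $\nu$ labelings. In $G$ with $\alpha=1$, the labelings form a Markov chain that determines the table.

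In the perturbed process, once every action has been executed, each value is within $\delta$ of the value that its label determines in $G$. The conditional probability of each profile is therefore within a factor $\eta^{-4\delta}$ of its unperturbed probability at the same labeling.

Take any limit point of the time-averaged joint distributions of labeling and profile. It is stationary for a Markov chain on the labelings whose profile probabilities obey the same bounds. The tree theorem expresses each stationary probability as a ratio of sums of products of $\nu-1$ transition probabilities. So the frequency of each profile is at most $\eta^{-8\delta(\nu-1)-4\delta}\le\eta^{-1/2}$ times its unperturbed frequency. The result follows from (6). ■

The number $\delta$ has polynomially many bits. Deciding convergence is therefore PSPACE-hard also for games with strictly dominant actions in which all payoffs are distinct.

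## V. Discussion

Agents without a memory in the usual sense still have enough memory to perform any polynomial-space computation, and that computation can decide whether they cooperate. The inequality of [2] therefore has no efficiently checkable extension to all games unless P = PSPACE. Unless NP = PSPACE, cooperation does not even have short certificates that can be verified efficiently. Both statements hold for games that a rational agent solves by one round of eliminating dominated actions. Tractable characterizations like those in [2], [3] must use more structure than strict dominance.

The results also bear on simulation studies. Removing dominated actions that are almost never executed may look harmless. Under the Boltzmann strategy it can change the long-run outcome from mutual cooperation to mutual defection.

The analysis has limitations. It concerns worst-case games and stationary behavior, which may take exponentially long to appear. The added actions are not symmetric between the agents, and Theorem 3 covers only learning rates exponentially close to 1. We have not determined the complexity for symmetric extensions or for a fixed learning rate below 1. Theorem 2 identifies the only possible pure limit under ε-greedy exploration, but does not assert that the agents converge. The complexity of computing their long-run frequencies when they do not converge remains open.
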